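\documentclass[DIV=12,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Til}{\mathcal T}
\newcommand{\Mh}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bd}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\tr}{tr}

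\begin{document}
\title{Exact asymptotics of discretized optimal transport with Orlicz space regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport problems are commonly solved on grids of some width $h$, often after adding a convex penalty with weight $\gamma$. We determine the leading term of the resulting error for general Young's functions and for the entropy, however $\gamma$ and $h$ tend to zero. The plain linear program, $\gamma=0$, is included. The leading term is given by a cell problem for probability densities that tile space with two lattices at once: the first grid, and the preimage of the second grid under the Jacobian of the optimal map. For the quadratic cost we need only convex domains, densities bounded away from zero and infinity, and a non-resonance condition. This condition holds for all but countably many ratios of the two mesh widths, and it cannot be dropped. We deduce the largest regularization that preserves second-order accuracy, and the local structure of the optimal matrices. We also show that the error constant of the linear program depends discontinuously on the Jacobian, and that regularized plans recover the optimal map with error $o(h)$ in situations where no vertex solution of the linear program does.
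\end{abstract}

\section{Introduction}

Let $\mu_1,\mu_2$ be probability measures on compact sets $\Omega_1,\Omega_2\subset\R^n$, and let $c$ be a continuous cost. The Kantorovich problem asks for
\[
 \OT:=\min\Big\{\int c\bd\pi\ \Big|\ \pi\ge0\text{ has marginals }\mu_1,\mu_2\Big\}.
\]
In computations, two approximations are often made together. Grids of width $h$ turn the plan into a matrix, and a term $\gamma\int\Phi(\bd\pi/\bd\lambda)\bd\lambda$ makes the problem strictly convex. The usual choices are $\Phi(t)=t\log t$ \cite{Cuturi} and $\Phi(t)=t^2/2$ \cite{LMM}. Lorenz and Mahler \cite{LM} studied this combination for general Young's functions $\Phi$ and product measures $\lambda$. They proved $\Gamma$-convergence to the Kantorovich problem under a condition that ties $\gamma$ to the mesh. Their result leaves open how large the error is, how $\gamma$ should be chosen on a given grid, and what the discrete solutions look like.

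Without discretization these questions are well understood. Exact expansions are known for the entropy \cite{CT,Pal,NPPT}, for the quadratic penalty \cite{GGM} and for all powers \cite{CGN}. For the quadratic cost, Yang \cite{Yang} has recently described the rescaled limits for a large class of convex penalties. In all these cases the plan spreads around the graph of the optimal map $T$, and its local profile solves a problem with only a mass constraint.

Much less is known about the grid. For $\gamma=0$ there are convergence results \cite{OR} and upper bounds for the error \cite{BH,LN,JP}. For example, Jacobs and Phillips \cite{JP} bound the error of the quadratic cost by $Ch^{1+\beta}$ for $\beta$-H\"older densities on a cube. For the entropy, joint limits and error bounds are given in \cite{Berman,Chizat}. To our knowledge, the leading term of the error has not been identified, either for the linear program or when regularization and discretization are comparable. The difficulty is that $T$ maps the first grid to a lattice that is typically incommensurate with the second. There is no periodic cell, and for $n\ge2$ rounding the exact plan to the grids need not be optimal, even to leading order.

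We show that the answer is governed by functions that tile with two lattices. Such common tiles come from the Steinhaus problem \cite{KW} and from Gabor analysis \cite{HW}. Our proof uses the blow-up method \cite{FM} and a subadditivity argument of the kind used in random matching \cite{BB}. The cell problem is a deterministic relative of stationary transport \cite{HS}. Cell problems of a different type occur for discrete dynamical transport \cite{GKMP}.

\subsection{Notation and problem statement}

We write $\Omega=\Omega_1\times\Omega_2$ and $\lambda=\lambda_1\otimes\lambda_2$, where $\lambda_i$ is a finite measure on $\Omega_i$. The Lebesgue measure of $S$ is $|S|$. A mollifier is an even, continuous, compactly supported probability density. Constants $C$ may change from line to line.

Let $\alpha_1,\alpha_2$ be Kantorovich potentials with $\alpha_1(x)=\min_{y\in\Omega_2}(c(x,y)-\alpha_2(y))$ and vice versa. These formulas define them on all of $\R^n$. Let $T(x)$ be a Borel selection of a minimizer $y$, and put
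\[
 E(x,y):=c(x,y)-\alpha_1(x)-\alpha_2(y),
\]
so that $E\ge0$ on $\Omega$. The following is assumed throughout.

\begin{assumption}\label{ass}
The sets $\Omega_i$ are compact and convex with nonempty interior. The measures $\mu_i$ and $\lambda_i$ have measurable densities $f_i$ and $w_i$ that are bounded away from zero and infinity on $\Omega_i$. The cost is in $C^2(\R^{2n})$. For $(x,y)\in\Omega$, the matrix $D^2_{xy}c(x,y)$ is invertible, $\nabla_xc(x,\cdot)$ is injective on $\Omega_2$, and $\nabla_yc(\cdot,y)$ is injective on $\Omega_1$. Finally, $\alpha_i\in W^{2,1}(\operatorname{int}\Omega_i)$.
\end{assumption}

The optimal plan is then $(\mathrm{id},T)_\#\mu_1$, and $T$ is injective outside a null set \cite[Chapter~10]{Villani}. For $c=|x-y|^2/2$, the conditions on domains and densities imply all the others. Indeed, they give $\alpha_i\in W^{2,1}_{\mathrm{loc}}(\operatorname{int}\Omega_i)$ by \cite{Caffarelli,DF}, and $D^2\alpha_i$ has finite mass on $\Omega_i$ because $\alpha_i$ is semiconcave on $\R^n$.

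Fix a mesh ratio $r>0$. For $h>0$, cover $\Omega_1$ by a grid of axis-parallel cubes of side $h$, and $\Omega_2$ by one of side $rh$. The positions of the grids are arbitrary and may depend on $h$. The \emph{cells} are the intersections of these cubes with $\Omega_i$ that have positive measure. We write $[x]$ and $[y]$ for the centers of the cubes containing $x\in\Omega_1$ and $y\in\Omega_2$. For a measure $\nu\ll\lambda_i$, let $\nu^h$ be the measure that gives each cell the same mass as $\nu$ and has constant $\lambda_i$-density on it. For $h=0$, cells are points and $\nu^h=\nu$.

Let $\Phi:[0,\infty)\to\R\cup\{\infty\}$ be convex and lower semicontinuous with $\Phi(0)=0$. If $\Phi\ge0$ and $\Phi$ is neither identically zero nor identically infinite on $(0,\infty)$, it is a Young's function. For $\gamma\ge0$, with $0\cdot\infty=0$, the Galerkin problem of \cite{LM} is
\begin{equation}\tag{PD}\label{PD}
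 \OT_{\gamma,h}:=\inf\left\{\int_\Omega cp+\gamma\Phi(p)\bd\lambda\ \middle|\
 \begin{array}{l}p\ge0\text{ is constant on products of cells,}\\
 \pi=p\lambda\text{ has marginals }\mu_1^h,\mu_2^h\end{array}\right\}.
\end{equation}
The change of the marginals causes the error
\[
 \Mh_h:=\sum_{i=1,2}\int\alpha_i\bd(\mu_i^h-\mu_i).
\]
It vanishes for the standard choice $\lambda_i=\mu_i$. For other choices see Remark~\ref{rem:marginal}.

\subsection{Contribution and organization}

Section~\ref{sec:cell} introduces a length $\ell\ge h$ that combines both approximations, the cell energy $e_x$, an explicit function $\kappa$, and the non-resonance condition. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}:
\[
 \OT_{\gamma,h}=\OT+\Mh_h+\int_{\Omega_1}\big(e_x(\gamma\Phi,h)+h^2\kappa(x)\big)\bd\mu_1(x)+o(\ell^2).
\]
No relation between $\gamma$ and $h$ is required, and $\Phi$ need not be smooth, strictly convex, superlinear or doubling. For $h=0$ the formula overlaps with the results quoted above. The contribution is the case $h>0$.

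Section~\ref{sec:cons} draws the consequences. Corollary~\ref{cor:young} characterizes the choices of $\gamma$ that give an error of order $h^2$. Proposition~\ref{prop:lp} studies the constant for $\gamma=0$ and shows that it is not continuous in $\nabla T$. Theorem~\ref{thm:plans} describes the optimal matrices on the scale of the grid. Theorem~\ref{thm:maps} shows that regularization improves the order of accuracy of the transport map over that of vertex solutions. Four auxiliary lemmas are proved in the appendix.

\section{Young's functions and common tiles}\label{sec:cell}

Fix exponents $\frac n{n+2}<\sigma'<\sigma<1$.

\begin{definition}[Scales]\label{def:scale}
For $K\ge1$, let $\Y_K$ be the set of convex, lower semicontinuous $\Theta:[0,\infty)\to\R\cup\{\infty\}$ with
\[
 \Theta(0)=0,\qquad\Theta(1/K)\le K,\qquad\Theta(t)\ge-Kt^\sigma .
\]
A number $\ell>0$ is a \emph{$K$-scale} of $(\gamma\Phi,h)$ if $\ell\ge h$ and, for some $m\in\R$ and $\Theta\in\Y_K$,
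\begin{equation}\label{eq:scale}
 \gamma\Phi(t)=mt+\ell^{2-n}\Theta(\ell^nt).
\end{equation}
\end{definition}

\begin{example}\label{ex:scale}
\begin{enumerate}[i)]
\item For a finite Young's function let
$\ell_\gamma:=\inf\{t>0\mid\gamma t^n\Phi(t^{-n})\le t^2\}$.
Since $t^n\Phi(t^{-n})$ is non-increasing, $\max(h,\ell_\gamma)$ is a $1$-scale with $m=0$. Moreover, $\ell_\gamma\to0$ as $\gamma\to0$.
\item For $\Phi(t)=t\log t$ take $\ell=\max(h,\sqrt\gamma)$, $m=-n\gamma\log\ell$ and $\Theta=\gamma\ell^{-2}\Phi$. Here $K$ depends only on $\sigma$.
\item The capacity constraint $p\le M$ has the $1$-scale $\max(h,M^{-1/n})$.
\end{enumerate}
\end{example}

The class $\Y_K$ is compact in the following sense; see Appendix~\ref{app:compact}. A similar compactness of rescaled penalties is used in \cite{Yang}.

\begin{lemma}\label{lem:compact}
Every sequence in $\Y_K$ has a subsequence $(\Theta_k)$ and a limit $\Theta\in\Y_K$ with the following properties, where $t_*:=\sup\{t\mid\Theta(t)<\infty\}$. The functions $\Theta_k$ converge to $\Theta$ uniformly on compact subsets of $[0,t_*)$, and $\liminf\Theta_k(t_k)\ge\Theta(t)$ whenever $t_k\to t$.
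\end{lemma}

We then write $\Theta_k\to\Theta$. Two inequalities take care of negative values. For $L>0$ let $\Theta^L(t):=(\Theta(t)+Lt)_+$. Since $\Theta(t)<-Lt$ forces $t^{1-\sigma}<K/L$, we have
\begin{equation}\label{eq:trunc}
 0\le\Theta^L(t)-\Theta(t)-Lt\le\delta_Lt^{\sigma'}\quad\text{on }\Y_K,\qquad\delta_L\to0\text{ as }L\to\infty.
\end{equation}
For $\rho\in\{\sigma,\sigma'\}$ and $a>0$, distinguishing whether $t^{1-\rho}\ge1/a$ gives
\begin{equation}\label{eq:young}
 t^\rho\le at+a^{-\rho/(1-\rho)},\qquad\text{where }\frac\rho{1-\rho}>\frac n2 .
\end{equation}

The next lemma collects standard local properties of the unregularized problem. It is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
For almost every $x\in\Omega_1$ the following holds with $y=T(x)$. The points $x$ and $y$ are interior points, and Lebesgue points of $f_1,w_1$ and of $f_2,w_2$, respectively. The map $T$ is differentiable at $x$, and $A=\nabla T(x)$ satisfies $f_1(x)=f_2(y)|\det A|$. The matrix $H=-D^2_{xy}c(x,y)A$ is symmetric and positive definite. With $q(z)=\frac12\langle Hz,z\rangle$ and some $a>0$,
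\begin{align}
 E(x+\xi,y+A\eta)&=q(\eta-\xi)+o(|\xi|^2+|\eta|^2),\label{eq:taylor}\\
 E(x',y')&\ge a|y'-y|^2-a^{-1}|x'-x|^2\qquad\text{for all }(x',y')\in\Omega.\label{eq:growth}
\end{align}
\end{lemma}

Such points are called \emph{regular}. We usually suppress the dependence on $x$ and define
\[
 s:=\frac{f_2(y)}{w_1(x)w_2(y)},\qquad \Lambda_1:=\Z^n,\qquad\Lambda_2:=rA^{-1}\Z^n .
\]
Both $s$ and $\det H$ are bounded away from zero and infinity, uniformly in $x$. The two lattices have the fundamental domains $D_1=[-\frac12,\frac12)^n$ and $D_2=rA^{-1}D_1$. Let $U_1,U_2$ be independent and uniformly distributed on $D_1,D_2$, let $\U_\tau$ be the law of $\tau(U_1+U_2)$, and set
\[
 \kappa(x):=\Ex\,q(U_1+U_2)=\tfrac1{24}\big(\Delta_xE+r^2\Delta_yE\big)(x,T(x)).
\]
By Assumption~\ref{ass} and $T_\#\mu_1=\mu_2$, the function $\kappa$ is $\mu_1$-integrable.

\begin{definition}[Common tiles and cell energy]
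For $h>0$, let $\Til_x(h)$ be the set of probability densities $P$ on $\R^n$ with finite second moment that are uniformly distributed modulo $h\Lambda_1$ and modulo $h\Lambda_2$, that is,
\[
 |hD_i|\sum_{j\in h\Lambda_i}P(z+j)=1\quad\text{for almost every $z$ and }i=1,2.
\]
For $h=0$ these two conditions are omitted. The \emph{cell energy} is
\begin{equation}\tag{C}\label{cell}
 e_x(\Theta,h):=\inf_{P\in\Til_x(h)}I_\Theta(P),\qquad
 I_\Theta(P):=\int_{\R^n}qP+s^{-1}\Theta(sP)\bd z .
\end{equation}
\end{definition}

As an infimum over $P\in L^1$ of a jointly Borel function, $e_x$ is Lebesgue measurable in $x$. The same holds for the variants of $e_x$ used below. Under \eqref{eq:scale}, a dilation gives
\begin{equation}\label{eq:escale}
 e_x(\gamma\Phi,h)=m+\ell^2e_x(\Theta,h/\ell).
\end{equation}

\begin{definition}[Resonance]
A regular point is \emph{non-resonant} if $A^\top j\notin r\Z^n$ for all $j\in\Z^n\setminus\{0\}$. Equivalently, the dual lattices satisfy $\Lambda_1^*\cap\Lambda_2^*=\{0\}$. The map $T$ is non-resonant if almost every point is.
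\end{definition}

\begin{remark}
Every $T$ is non-resonant for all but countably many $r$. Indeed, for fixed nonzero $j,j'\in\Z^n$ the sets $\{x\mid A^\top j=rj'\}$ are disjoint for different $r$, so only countably many of them have positive measure. If $T$ is real analytic in the interior, it is non-resonant unless $j\cdot T(x)-rj'\cdot x$ is constant for some such pair.
\end{remark}

In the next lemma, $\R^n$ is partitioned in two ways, into the translates of $D_i$ centered at a translate of $\Lambda_i$. We write $[\xi]$ for the center of the cell of $\xi$ in the first partition and $[\eta]$ for that of $\eta$ in the second. We also put $\overline F(z):=\sup_{|z'-z|\le1}|F(z')|$.

\begin{lemma}\label{lem:weyl}
Let $x$ be non-resonant. Averages are taken over cubes of side $R\to\infty$, and the limits are uniform in the positions of the cubes and partitions.
\begin{enumerate}[i)]
\item If $g$ is continuous and $\Lambda_2$-periodic, the averages of $g([\xi])$ converge to the mean of $g$. The same holds for $g([\eta])$ if $g$ is $\Lambda_1$-periodic.
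\item If $F$ is continuous and $\overline F$ is integrable, the functions $\int F([\eta]-[\xi])\bd\eta$ and $\int F([\eta]-[\xi])\bd\xi$ are bounded by $C\int\overline F$, and their averages converge to $\int F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i) it suffices to consider $g(z)=e^{2\pi\mathrm ij\cdot z}$ with $j\in\Lambda_2^*\setminus\{0\}$. Since $j\notin\Lambda_1^*$, there is $v\in\Lambda_1$ with $g(v)\ne1$. Shifting the cube by $v$ multiplies the integral of $g([\xi])$ by $g(v)$ and changes it by $O(R^{n-1})$. Hence the integral is $O(R^{n-1})$. The other case is symmetric. For ii), apply i) to the periodizations $|D_i|\sum_{j\in\Lambda_i}F(\cdot+j)$, which are continuous and have mean $\int F$.
\end{proof}

\begin{lemma}\label{lem:lsc}
Let $\Theta_k\to\Theta$. Let $\nu_k$ be measures, $p_k\ge0$ functions and $z_k$ maps into $\R^n$. Suppose that $(z_k)_\#\nu_k$ converges vaguely to Lebesgue measure and that $(z_k)_\#(p_k\nu_k)$ converges vaguely to a probability measure $P$ with finite second moment. Then for every mollifier $\zeta$,
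\[
 \liminf_{k\to\infty}s^{-1}\int\Theta_k^L(sp_k)\bd\nu_k\ge L+s^{-1}\int\Theta(s\,\zeta*P)\bd z .
\]
\end{lemma}

\begin{proof}
For fixed $z$, the measure $\zeta(z-z_k)\nu_k$ has mass tending to $1$, and its integral of $p_k$ tends to $\zeta*P(z)$. Jensen's inequality and Lemma~\ref{lem:compact} give
\[
 \liminf\int\zeta(z-z_k)\Theta_k^L(sp_k)\bd\nu_k\ge\Theta^L(s\,\zeta*P(z)).
\]
Integrate in $z$, use Fatou's lemma, and recall that $\Theta^L(t)\ge\Theta(t)+Lt$.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $x$ be regular and $\Theta\in\Y_K$.
\begin{enumerate}[i)]
\item For $0\le\tau\le1$ we have $-C\le e_x(\Theta,\tau)\le C(1+\kappa(x))$, with $C$ independent of $x$, $\Theta$ and $\tau$.
\item For $\tau\in\{0,1\}$, the infimum $e_x(\Theta,\tau)$ may be restricted to even, continuous $P$ with $s\sup P<t_*$ and $\int(1+|z|^2)\overline P\bd z<\infty$.
\item Let $\Theta_k\to\Theta$. If $\tau_k=\tau=1$ for all $k$, or if $\tau_k\to\tau=0$, then $e_x(\Theta_k,\tau_k)\to e_x(\Theta,\tau)$.
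\end{enumerate}
\end{lemma}

\begin{proof}
Convolution with a centered, compactly supported probability measure $\nu$ preserves $\Til_x(\tau)$. By Jensen's inequality it increases $I_\Theta$ by at most $\int q\bd\nu$. Convolution with $\U_\tau$ maps $\Til_x(0)$ into $\Til_x(\tau)$.

i) Let $W$ be the uniform density on a large centered cube, convolved with $\U_\tau$. A cube independent of $x$ gives $sW\le1/(2K)$. Since $\Theta(t)\le K^2t$ on $[0,1/K]$, we get $I_\Theta(W)\le C(1+\kappa)$. Next, \eqref{eq:young} with $a=\eps(1+q)$ and the lower bound on $\det H$ give $\int P^\rho\le\eps\int qP+C_\eps$. Hence
\begin{equation}\label{eq:cellcoercive}
 \int qP+\int P^{\sigma'}\le C\big(I_\Theta(P)+C\big),
\end{equation}
which proves the lower bound.

ii) A competitor with finite energy satisfies $sP\le t_*$. Replace it by its even part, take a convex combination with $W$ in which $W$ has small weight, and convolve with a mollifier of small support. This raises the energy arbitrarily little. The result is bounded and continuous with $s\sup P<t_*$. Its value $\overline P(z)$ is at most a constant times the mass that the unmollified density gives to $B_2(z)$, which yields the integrability.

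iii) For $P$ as in ii), we have $|\Theta_k(sP)|\le C(P+P^\sigma)$ for large $k$. Hence $I_{\Theta_k}(P)\to I_\Theta(P)$. Testing with $P$ if $\tau=1$, and with $P*\U_{\tau_k}$ if $\tau=0$, bounds the upper limit. Conversely, let $P_k$ be almost optimal. By \eqref{eq:cellcoercive}, every subsequence has a further one that converges weakly to a probability measure $P$, and $\zeta*P\in\Til_x(\tau)$. Along it, Lemma~\ref{lem:lsc} and \eqref{eq:trunc} give
\[
 \liminf I_{\Theta_k}(P_k)\ge I_\Theta(\zeta*P)-\int q\zeta-C\delta_L .
\]
Let $L\to\infty$ and shrink the support of $\zeta$.
\end{proof}

\section{Asymptotics of the discretized problem}\label{sec:main}

\begin{theorem}[Exact asymptotics]\label{thm:main}
Let Assumption~\ref{ass} hold and fix $K\ge1$. Consider a sequence of problems \eqref{PD} with data $(\gamma_k\Phi_k,h_k)$ and $K$-scales $\ell_k\to0$. If $T$ is non-resonant, or if $h_k/\ell_k\to0$, then
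\[
 \OT_{\gamma_k,h_k}=\OT+\Mh_{h_k}+\int_{\Omega_1}\big(e_x(\gamma_k\Phi_k,h_k)+h_k^2\kappa(x)\big)\bd\mu_1(x)+o(\ell_k^2).
\]
\end{theorem}

Non-resonance cannot be omitted.

\begin{example}
Let $n=r=1$, $\gamma=0$ and $c=|x-y|^2/2$. Let $\lambda_i=\mu_i$ be uniform on $[0,1]$ and $[1,2]$, and use the intervals $[jh,(j+1)h)$ for both grids. If $\theta$ is the fractional part of $1/h$, the monotone plan splits each interior cell in the ratio $\theta:(1-\theta)$. Thus
\[
 h^{-2}(\OT_{0,h}-\OT)=\tfrac12\theta(1-\theta)+\tfrac1{12}+O(h),
\]
which has no limit.
\end{example}

\subsection{Rescaling and localization}

It suffices to show that every subsequence has a further one along which the theorem holds. If $h_k/\ell_k$ stays away from zero, then $h_k$ is itself a scale, with a larger $K$. We may therefore assume that $\tau_k:=h_k/\ell_k$ satisfies
\[
 \text{either}\quad\tau_k=\tau=1\ \text{and $T$ is non-resonant,}\qquad\text{or}\quad\tau_k\to\tau=0 .
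\]
We may also assume that the functions in \eqref{eq:scale} satisfy $\Theta_k\to\Theta$. We often drop the index from $\ell_k$ and $h_k$. For $\pi=p\lambda$ put
\[
 J_k(\pi):=\int_\Omega\ell^{-2}Ep+\ell^{-n}\Theta_k(\ell^np)\bd\lambda .
\]
Then $\OT_{\gamma_k,h}=\OT+\Mh_h+m_k+\ell^2\inf J_k$, with the infimum taken over feasible plans. By \eqref{eq:escale}, Lemma~\ref{lem:cell} and dominated convergence, it remains to prove
\begin{equation}\label{eq:goal}
 \lim_{k\to\infty}\inf J_k=\int\big(e_x(\Theta,\tau)+\tau\kappa(x)\big)\bd\mu_1(x).
\end{equation}

Let $J_k^L$ be the functional with $\Theta_k^L$ in place of $\Theta_k$. Its integrand is non-negative. The following comparison is proved in Appendix~\ref{app:coercive}.

\begin{lemma}\label{lem:coercive}
If $\pi_k$ are feasible and $\sup_kJ_k(\pi_k)<\infty$, then $J_k^L(\pi_k)\le J_k(\pi_k)+L+C\delta_L$, with $C$ independent of $k$ and $L$.
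\end{lemma}

Next we partition $\Omega_1$. Let $a_0\ge1$ be a large constant. Take a grid of cubes with a common side in $[a_0\ell,2a_0\ell]$, each of which is a union of cubes of the first grid. Keep the cubes contained in $\Omega_1$, and attach every remaining cell to a nearest one. The resulting sets are the \emph{$1$-blocks}. Their volume is at least $(a_0\ell)^n$, and by convexity of $\Omega_1$ their diameter is at most $C\ell$. For an integer $R$, grouping the cubes into arrays of size $R\times\dots\times R$ groups the $1$-blocks into \emph{$R$-blocks}. The $R$-block of an interior point is a cube once $R\ell$ is small.

For a union $S$ of $1$-blocks, let $j_k(S)$ be the infimum of $J_k(p\lambda)$ over all $p\ge0$ that are constant on products of cells and for which $p\lambda$ has the marginals $(\mu_1|_S)^h$ and $(T_\#(\mu_1|_S))^h$. These marginals are additive in $S$, and plans for disjoint sets occupy different rows. Hence
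\begin{equation}\label{eq:subadd}
 j_k(S\cup S')\le j_k(S)+j_k(S')\quad\text{for disjoint }S,S',\qquad j_k(\Omega_1)=\inf J_k .
\end{equation}
The Sobolev regularity of the potentials enters through the next lemma, proved in Appendix~\ref{app:crude}.

\begin{lemma}\label{lem:crude}
If $a_0$ is large enough, there is a uniformly integrable sequence $(G_k)$ in $L^1(\mu_1)$ with $j_k(S)\le\int_SG_k\bd\mu_1$ for every union $S$ of $1$-blocks.
\end{lemma}

Finally, we describe the blow-up at a regular point $x$, with $y=T(x)$. We use the coordinates
\[
 x'=x+\ell\xi,\qquad y'=y+\ell A\eta ,
\]
in which the cells are translates of $\tau_kD_1$ and $\tau_kD_2$. Let $\hat T$ be the map $T$ in these coordinates, and let $\hat E=\ell^{-2}E$ and $\hat p=\ell^np/s$. Define $\hat\mu_1,\hat\mu_2,\hat\lambda_1,\hat\lambda_2$ by the densities
\[
 \frac{f_1(x')}{f_1(x)},\qquad\frac{f_2(y')}{f_2(y)},\qquad\frac{w_1(x')}{w_1(x)},\qquad\frac{w_2(y')}{w_2(y)}
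\]
with respect to $\bd\xi$ or $\bd\eta$, and let $\hat\lambda=\hat\lambda_1\otimes\hat\lambda_2$. By the Jacobian equation, division by $\ell^nf_1(x)$ turns $\mu_i$ into $\hat\mu_i$, the plan into $\hat p\hat\lambda$, and $J_k$ into
\begin{equation}\label{eq:blowup}
 \int\hat E\hat p+s^{-1}\Theta_k(s\hat p)\bd\hat\lambda .
\end{equation}
Let $\omega(x,\ell,\rho)$ be the sum of the suprema of $|\hat E(\xi,\eta)-q(\eta-\xi)|$ and $|\hat T(\xi)-\xi|$ over $\xi,\eta\in B_\rho$, and of the $L^1(B_\rho)$-distances of the four densities from $1$. By Lemma~\ref{lem:regular},
\begin{equation}\label{eq:omega}
 \omega(x,\ell,\rho)\to0\quad\text{as }\ell\to0,\text{ for every }\rho .
\end{equation}
For $\tau=1$ we will also use that the Lebesgue average of $q(\eta-\xi)$ over a product of cells is
\begin{equation}\label{eq:average}
 q([\eta]-[\xi])+\kappa .
\end{equation}

\subsection{Lower bound}

For later use we include a perturbation $\psi\in C_c(\Omega_1\times\R^n)$, with $\psi=0$ if $\tau=0$. Put
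\[
 \psi_k(x,y):=\psi\Big(x,\frac{[y]-T([x])}{\ell_k}\Big),\qquad
 e_x^\psi:=\inf_{P\in\Til_x(\tau)}\Big(I_\Theta(P)+\int\psi(x,Az)P(z)\bd z\Big).
\]

\begin{proposition}\label{prop:lower}
If $\pi_k$ are feasible and $\sup_kJ_k(\pi_k)<\infty$, then
\[
 \liminf_{k\to\infty}\Big(J_k(\pi_k)+\int\psi_k\bd\pi_k\Big)\ge\int(e_x^\psi+\tau\kappa)\bd\mu_1 .
\]
\end{proposition}

\begin{proof}
Pass to a subsequence that realizes the lower limit. By \eqref{eq:omega} and the Borel--Cantelli lemma, there are a further subsequence and integers $R_k\to\infty$ such that $R_k^2\ell_k\to0$ and $\omega(x,\ell_k,R_k^2)\to0$ for almost every $x$.

Fix $L$. For $x\in\Omega_1$ let $S$ be its $R_k$-block. Let $g_k(x)$ be the contribution of $S\times\Omega_2$ to $J_k^L(\pi_k)+\int\psi_k\bd\pi_k$, divided by $\mu_1(S)$. Then $g_k\ge-\|\psi\|_\infty$. We claim that
\begin{equation}\label{eq:locallower}
 \liminf_{k\to\infty}g_k(x)\ge L+e_x^\psi+\tau\kappa(x)\quad\text{for almost every }x .
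\end{equation}
The proposition then follows from Fatou's lemma and Lemma~\ref{lem:coercive} as $L\to\infty$.

Fix $x$ as above, regular and, if $\tau=1$, non-resonant. Consider a subsequence along which $g_k(x)$ has a finite limit. After the blow-up, $S$ is a cube that contains $0$ and has side comparable to $R_k$. Let $z=[\eta]-[\xi]$ if $\tau=1$ and $z=\eta-\xi$ if $\tau=0$, and set
\[
 \nu_k:=\frac{\hat\lambda|_{S\times\R^n}}{\hat\mu_1(S)},\qquad P_k:=z_\#(\hat p_k\nu_k).
\]
Each $P_k$ is a probability measure. Since $\omega\to0$, the measures $z_\#\nu_k$ converge vaguely to Lebesgue measure. For $\tau=1$ this uses Lemma~\ref{lem:weyl}~ii).

Let $\xi\in S$. For $|\eta|<R_k^2$ we have $\hat E\ge q(\eta-\xi)-o(1)$. For $|\eta|\ge R_k^2$, \eqref{eq:growth} gives $\hat E\ge R_k^4/C-CR_k^2\to\infty$. Hence $(P_k)$ is tight, and we may assume that it converges weakly to a probability measure $P$. If $\tau=1$, then $\hat p_k$ is constant on products of cells and \eqref{eq:average} applies. Restricting to $|z|<M$ and letting $M\to\infty$, we find in both cases
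\begin{equation}\label{eq:costlower}
 \liminf\int\hat E\hat p_k\bd\nu_k\ge\int q\bd P+\tau\kappa .
\end{equation}

For $\tau=1$ we now show that $P$ is uniformly distributed modulo both lattices. Let $g\ge0$ be continuous and periodic with mean $\langle g\rangle$. If the period lattice is $\Lambda_2$, then $g(z)$ depends only on $[\xi]$. The first marginal constraint and Lemma~\ref{lem:weyl}~i) give $\int g\bd P=\langle g\rangle$. If it is $\Lambda_1$, then $g(z)=g([\eta]-o)$, where $o$ is any center of the first grid. The pairs with $|z|<M$ involve only cells of the second grid that lie in a cube $S'\supset S$ with $|S'|/|S|\to1$. The second marginal constraint gives
\[
 \int_{|z|<M}g\bd P_k\le\frac1{\hat\mu_1(S)}\int_{S'}g([\eta]-o)\bd\hat\mu_2\to\langle g\rangle .
\]
So the law of $P$ modulo $\Lambda_1$ is at most the uniform law. Both have mass one, so they agree.

In both cases, therefore, $\zeta*P\in\Til_x(\tau)$ for every mollifier $\zeta$. The contribution of $\psi_k$ to $g_k(x)$ tends to $\int\psi(x,Az)\bd P$, because $\hat T([\xi])-[\xi]\to0$ uniformly on $S$. Add this to \eqref{eq:costlower} and to the inequality of Lemma~\ref{lem:lsc}, and shrink the support of $\zeta$. This gives \eqref{eq:locallower}.
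\end{proof}

\subsection{Upper bound}

A common tile defines an exact coupling of two infinite lattices. The main step is to cut this coupling off to a large cube and to restore the marginals at a cost that is small compared with the volume. As in \cite{CGN}, we complete a subcoupling by the block approximation of \cite{CDPS}. On a grid, however, the two marginal defects differ, and they have to be transported to each other first. This is cheap because their difference oscillates.

In the next proposition all densities and averages refer to Lebesgue measure. Cells are translates of $D_1$ and $D_2$ if $\tau=1$, and points if $\tau=0$. In the second case the conclusion of Lemma~\ref{lem:weyl}~ii) is trivially true.

\begin{proposition}\label{prop:model}
Let $x$ be regular, and non-resonant if $\tau=1$. For every $\eps>0$ there are $b<t_*/s$ and $R_0$ with the following property. Let the two grids be in any position, and let $S$ be a cube of side $R\ge R_0$ that is a union of cells of the first grid. Then there is $p:\R^{2n}\to[0,b]$, constant on products of cells, whose marginals are $\one_S$ and the cell average of $\one_S$, and
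\[
 \mathcal J(p):=\iint q(\eta-\xi)p+s^{-1}\Theta(sp)\bd\xi\bd\eta\le\big(e_x(\Theta,\tau)+\tau\kappa+\eps\big)R^n .
\]
\end{proposition}

\begin{proof}
Take $P$ as in Lemma~\ref{lem:cell}~ii) with $I_\Theta(P)\le e_x(\Theta,\tau)+\eps/2$. Choose $d\ge1$ with $b:=\sup P+2d^{-n}<t_*/s$. Let $0<\delta<1$, and let $\chi_0\in C_c^\infty((0,1)^n)$ satisfy $0\le\chi_0\le1$ and $\int\chi_0^2\ge1-\delta$. Constants $C$ in this proof do not depend on $\delta$ or $\chi_0$, while the Landau symbols may. It suffices to consider an arbitrary sequence of grid positions and cubes $S=a+[0,R)^n$ with $R\to\infty$.

\emph{Step 1: the main part.} With $\chi=\chi_0((\cdot-a)/R)$ and $z=[\eta]-[\xi]$, define
\[
 p_1(\xi,\eta):=(1-\delta)\chi([\xi])\chi([\eta])P(z).
\]
For large $R$ it is supported in $S\times S$. The function $F=(q+\tau\kappa)P+s^{-1}\Theta(sP)$ is continuous, and $\overline F$ is integrable by \eqref{eq:young}. Convexity gives $\Theta(\theta t)\le\theta\Theta(t)$ for $0\le\theta\le1$. Together with \eqref{eq:average} this yields
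\[
 \mathcal J(p_1)\le(1-\delta)\iint\chi([\xi])\chi([\eta])F(z)\bd\xi\bd\eta .
\]
Replacing $\chi([\eta])$ by $\chi([\xi])$ changes the integral by $o(R^n)$, since the two differ by at most $\min(1,\|\nabla\chi_0\|_\infty|z|/R)$. Lemma~\ref{lem:weyl}~ii) then gives
\begin{equation}\label{eq:mainpart}
 \mathcal J(p_1)\le\big(I_\Theta(P)+\tau\kappa+C\delta+o(1)\big)R^n .
\end{equation}

\emph{Step 2: the marginal defects.} Since $P$ is a continuous common tile, $\int P(z)\bd\eta=\int P(z)\bd\xi=1$. Expand $\chi([\eta])$ around $[\xi]$, and then $\chi^2([\xi])$ around $\xi$. The remainders are $O(R^{-2})$ because $\int|z|^2P(z)\bd\eta$ is bounded. Thus the first marginal of $p_1$ is $(1-\delta)\chi^2+r_1/R$, where
\[
 r_1(\xi)=(1-\delta)\,(\chi_0\nabla\chi_0)\Big(\frac{\xi-a}R\Big)\cdot\Big(2([\xi]-\xi)+\int zP(z)\bd\eta\Big)+O(R^{-1}).
\]
The last bracket is bounded. Its averages over large cubes tend to zero, by Lemma~\ref{lem:weyl}~ii) and because $P$ is even. Hence $r_1(a+R\,\cdot)\rightharpoonup0$ in $L^2((0,1)^n)$. In the same way the second marginal is $(1-\delta)\chi^2+r_2/R$ with $r_2(a+R\,\cdot)\rightharpoonup0$. For large $R$, the defects
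\[
 \nu_i:=\big(1-(1-\delta)\chi^2-r_i/R\big)\one_S
\]
satisfy $\delta/2\le\nu_i\le1$ on $S$. They have the same mass, which is at most $3\delta R^n$.

Solve $-\Delta\varphi=(r_1-r_2)(a+R\,\cdot)$ on $(0,1)^n$ with Neumann boundary conditions. The right-hand side has mean zero and tends weakly to zero, so $\|\nabla\varphi\|_{L^2}\to0$ by Rellich's theorem. The field $(\nabla\varphi)((\cdot-a)/R)$ is a flux for the linear interpolation from $\nu_1$ to $\nu_2$, and this interpolation has density at least $\delta/2$ on $S$. The Benamou--Brenier formula \cite{BenamouBrenier} therefore bounds the quadratic Wasserstein distance:
\begin{equation}\label{eq:w2}
 W_2^2(\nu_1,\nu_2)\le\frac2\delta R^n\|\nabla\varphi\|_{L^2}^2=o(R^n).
\end{equation}

\emph{Step 3: completion.} Let $\varpi$ be an optimal coupling in \eqref{eq:w2}. Divide $S$ into cubes with a common side in $[d,2d]$, and for two such cubes $B,B'$ put
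\[
 p_2(\xi,\eta):=\varpi(B\times B')\,\frac{\nu_1(\xi)}{\nu_1(B)}\,\frac{\nu_2(\eta)}{\nu_2(B')}\qquad\text{on }B\times B'.
\]
This density has the marginals $\nu_1$ and $\nu_2$. The oscillation of $\nu_1$ on $B$ is $O(1/R)$, so $\nu_1(\xi)/\nu_1(B)\le2d^{-n}$ for large $R$. Since $\varpi(B\times B')\le\nu_2(B')$ and $\nu_2\le1$, we get $p_2\le2d^{-n}$.

Let $\tilde p_2$ be the average of $p_2$ over products of cells, and let $p=p_1+\tilde p_2$. Then $p\le b$, and $p$ has the required marginals. In passing from $\varpi$ to $\tilde p_2$, mass moves by at most $Cd$. Hence $\iint q(\eta-\xi)\tilde p_2\le(C\delta+o(1))R^n$. Since $sb<t_*$, the slopes of $\Theta$ on $[0,sb]$ are bounded above, so $\Theta(sp)\le\Theta(sp_1)+C\tilde p_2$. Altogether, $\mathcal J(p)\le\mathcal J(p_1)+(C\delta+o(1))R^n$. Combine this with \eqref{eq:mainpart} and choose $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
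By Lemma~\ref{lem:crude}, $\inf J_k$ is bounded above. Proposition~\ref{prop:lower} with $\psi=0$ therefore gives the lower bound in \eqref{eq:goal}.

For the upper bound let $g_{k,R}=j_k(S)/\mu_1(S)$ on each $R$-block $S$. By \eqref{eq:subadd}, $\inf J_k\le\int g_{k,R}\bd\mu_1$. By Lemma~\ref{lem:crude}, $g_{k,R}$ is at most a conditional expectation of $G_k$. Hence the positive parts of the $g_{k,R}$ are uniformly integrable. By the reverse Fatou lemma, applied in $k$ and then in $R$, it suffices to prove
\begin{equation}\label{eq:localupper}
 \limsup_{R\to\infty}\limsup_{k\to\infty}g_{k,R}(x)\le e_x(\Theta,\tau)+\tau\kappa(x)
\end{equation}
at every point to which Proposition~\ref{prop:model} applies.

Blow up at such a point. Fix $\eps>0$ and a large $R$, and let $p$ be the density from Proposition~\ref{prop:model} for the $R$-block $S$ of $x$. Both $S$ and $p$ depend on $k$, but all functions below are uniformly bounded and supported in a fixed ball. Let $\beta_i$ be the $\hat\lambda_i$-densities of the marginals prescribed in $j_k(S)$. They are bounded independently of $R$ and have mass $M\ge R^n/C$. Let $\beta_i'$ be the $\hat\lambda_i$-densities of the marginals of $p\hat\lambda$.

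The measure $\hat T_\#(\hat\mu_1|_S)$ is at most $\hat\mu_2$, has mass $|S|+o(1)$, and is concentrated within distance $o(1)$ of $S$. So its density differs from $\one_S$ by $o(1)$ in $L^1$. Averaging over cells is a contraction in $L^1(\hat\lambda_i)$, and \eqref{eq:omega} now gives $\|\beta_i-\beta_i'\|_{L^1}\to0$ for $i=1,2$. Put
\[
 p':=p\cdot\big(\min(1,\beta_1/\beta_1')\otimes\min(1,\beta_2/\beta_2')\big),
\]
where a factor is read as $1$ if its denominator vanishes. Then $\|p-p'\|_{L^1}\to0$. The marginal densities of $p'\hat\lambda$ are $\beta_i-\rho_i$, where $0\le\rho_i\le\beta_i$, and $\rho_1,\rho_2$ have a common mass $M'\to0$. The function
\[
 p'':=\frac{Mp'+\rho_1\otimes\beta_2+\beta_1\otimes\rho_2}{M+M'}
\]
has exactly the marginal densities $\beta_1$ and $\beta_2$. Moreover, $\|p''-p\|_{L^1}\to0$, and $p''\le b':=b+CR^{-n}$, where $b'<t_*/s$ for large $R$. On $[0,sb']$ the functions $\Theta_k$ converge uniformly to the continuous function $\Theta$. Hence the value of \eqref{eq:blowup} at $p''$ is $\mathcal J(p)+o(1)$.

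If $\tau=1$, then $p''$ is constant on products of cells. If $\tau=0$, replace it by its $\hat\lambda$-averages over such products. This keeps the marginals, does not increase the penalty, and changes the cost term by $o(1)$ because $\tau_k\to0$. Thus $\limsup_kg_{k,R}(x)\le e_x(\Theta,\tau)+\tau\kappa+\eps$ for all large $R$, which proves \eqref{eq:localupper}.
\end{proof}

\section{Consequences}\label{sec:cons}

Throughout this section $T$ is non-resonant.

\subsection{Coupling of the parameters}

\begin{remark}\label{rem:marginal}
If $\rho_i=\bd\mu_i/\bd\lambda_i$ is Lipschitz continuous for $i=1,2$, then
\[
 \Mh_h=-\frac{h^2}{12}\Big(\int\nabla\alpha_1\cdot\nabla\rho_1\bd\lambda_1+r^2\int\nabla\alpha_2\cdot\nabla\rho_2\bd\lambda_2\Big)+o(h^2).
\]
Indeed, $\int\alpha_1\bd(\mu_1-\mu_1^h)$ is the $\lambda_1$-integral of the cellwise covariance of $\alpha_1$ and $\rho_1$. After division by $h^2$, this covariance is bounded and converges almost everywhere to $\nabla\alpha_1\cdot\nabla\rho_1/12$. The second term is treated in the same way.
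\end{remark}

\begin{corollary}\label{cor:young}
Let $\Phi$ be a finite Young's function. As $(\gamma,h)\to(0,0)$ in any way,
\[
 \OT_{\gamma,h}-\OT-\Mh_h=(1+o(1))\int\big(e_x(\gamma\Phi,h)+h^2\kappa\big)\bd\mu_1 ,
\]
and the integral is bounded above and below by positive multiples of $\max(h,\ell_\gamma)^2$. In the situation of Remark~\ref{rem:marginal}, $\OT_{\gamma,h}-\OT=O(h^2)$ if and only if $\ell_\gamma=O(h)$.
\end{corollary}

\begin{proof}
Use the scale $\ell$ of Example~\ref{ex:scale}~i). In view of Theorem~\ref{thm:main} and Lemma~\ref{lem:cell}~i), only the lower bound on the integral has to be shown. If $\ell=h$, it follows from $e_x\ge0$ and $\kappa>0$. If $\ell=\ell_\gamma$, then $\Theta(1)=1$ and hence $\Theta(t)\ge t$ for $t\ge1$. If $P$ has mass at least $1/2$ in $\{sP\ge1\}$, then $I_\Theta(P)\ge1/2$. Otherwise half of its mass has density at most $1/s$, and $\int qP$ is bounded below by a positive number that depends only on $x$.
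\end{proof}

\begin{example}
The following limits use \eqref{eq:escale} and Lemma~\ref{lem:cell}~iii).
\begin{enumerate}[i)]
\item Let $\Phi(t)=t^p/p$ with $p>1$. If $\gamma/h^{n(p-1)+2}\to\beta\in[0,\infty)$, then
\[
 h^{-2}(\OT_{\gamma,h}-\OT-\Mh_h)\to\int\big(e_x(\beta\Phi,1)+\kappa\big)\bd\mu_1 .
\]
If the ratio tends to infinity, the leading term is $\int e_x(\gamma\Phi,0)\bd\mu_1$, which is given by the Barenblatt profiles of \cite{GGM,CGN}. For comparison, the sufficient condition for $\Gamma$-convergence in \cite{LM}, which applies to more general marginals, reads $\gamma=o(h^{2n(p-1)})$ on uniform cells.
\item Let $\Phi(t)=t\log t$. If $\gamma/h^2\to\beta\in[0,\infty)$, then
\[
 \OT_{\gamma,h}=\OT+\Mh_h+n\gamma\log\frac1h+h^2\int\big(e_x(\beta\Phi,1)+\kappa\big)\bd\mu_1+o(h^2).
\]
\end{enumerate}
\end{example}

\subsection{The unregularized problem}

Let $\gamma=0$ and $c=|x-y|^2/2$. Then $H=A$, and $e^\circ(A):=e_x(0,1)$ is the least value of $\frac12\int\langle Az,z\rangle P\bd z$ among the common tiles of $\Z^n$ and $rA^{-1}\Z^n$. Theorem~\ref{thm:main} becomes
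\begin{equation}\label{eq:lp}
 \lim_{h\to0}\frac{\OT_{0,h}-\OT-\Mh_h}{h^2}=\int\big(e^\circ(A)+\kappa\big)\bd\mu_1,\qquad\kappa=\frac{\tr A+r^2\tr A^{-1}}{24}.
\end{equation}
If the $\lambda_i$ are Lebesgue measure and the $\Omega_i$ are unions of full cubes, placing the masses at the cell centers lowers the value by exactly $n(1+r^2)h^2/24$. So \eqref{eq:lp} also covers the discretization by point masses.

\begin{proposition}\label{prop:lp}
Let $A$ be symmetric and positive definite, and let $v_i$ be the mean of the periodic function $\min_{j\in\Lambda_i}q(\cdot-j)$.
\begin{enumerate}[i)]
\item We have $\max(v_1,v_2)\le e^\circ(A)\le v_1+v_2\le\kappa$.
\item If $A$ is diagonal and non-resonant, then $e^\circ(A)=\kappa$.
\item If $r=1$ and $n\ge2$, then as $A\to\mathrm{Id}$ through non-resonant matrices,
\[
 \liminf e^\circ(A)=\frac n{24},\qquad\limsup e^\circ(A)=\frac n{12}.
\]
\end{enumerate}
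\end{proposition}

\begin{proof}
i) The lower bound follows by integrating $q\ge\min_jq(\cdot-j)$ against a common tile. For the upper bound, convolve the uniform densities on the Voronoi cells of the two lattices with respect to $q$. Finally, $v_i\le\Ex\,q(U_i)$.

ii) Each coordinate marginal of a common tile is a one-dimensional common tile, so it suffices to treat $n=1$. Apply \eqref{eq:lp} to the uniform measures $\lambda_i=\mu_i$ on $[0,1]$ and $[0,A]$. The monotone discrete plan is optimal, and it gives a pair of cells $Q,Q'$ the mass $\mu_1(Q\cap A^{-1}Q')$. By \eqref{eq:average}, its excess cost divided by $h^2$ is $\kappa+o(1)$ plus the average of $q(u_2-u_1)$. Here $u_i(\xi)$ is the error in rounding $\xi\in[0,1/h]$ to a translate of $\Lambda_i$. The periods $1$ and $r/A$ are rationally independent, so the law of $(u_1,u_2)$ tends to that of $(U_1,U_2)$. Hence $e^\circ(A)+\kappa=2\kappa$.

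iii) As $A\to\mathrm{Id}$ we have $v_1\to n/24$ and $\kappa\to n/12$. By i) and ii), it remains to find non-resonant $A$ near $\mathrm{Id}$ with $e^\circ(A)\le n/24$. We use the classical fact that the unit cube tiles with $B\Z^n$ whenever $B$ is triangular with unit diagonal; compare \cite{DO}. Let $B$ be such a matrix, lower triangular, and let $A=BB^\top$. Then $U_1$ is uniform modulo $B^\top\Z^n$ and modulo $B^{-1}\Z^n$. So $Z=B^{-\top}U_1$ is uniform modulo $\Z^n$ and modulo $A^{-1}\Z^n$, and $\Ex\,q(Z)=\frac12\Ex|U_1|^2=n/24$. For $n\ge2$ and $j\ne0$ the polynomial map $B\mapsto BB^\top j$ is not constant. Hence $A$ is non-resonant for almost every $B$.
\end{proof}

\subsection{Plans and maps}

When the two approximations are comparable, the optimal matrix is locally distributed according to the optimal common tile.

\begin{theorem}[Local structure of the plans]\label{thm:plans}
In Theorem~\ref{thm:main} let $\ell_k=h_k$, and suppose that $\Theta_k\to\Theta$ with $\Theta$ finite and strictly convex. Then $e_x(\Theta,1)$ has a unique minimizer $P_x$ at every regular point. The solutions $\pi_k$ of \eqref{PD} satisfy
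\[
 \int\psi\Big(x,\frac{[y]-T([x])}{h_k}\Big)\bd\pi_k\to\iint\psi(x,\nabla T(x)z)P_x(z)\bd z\bd\mu_1(x)
\]
for every $\psi\in C_c(\Omega_1\times\R^n)$.
\end{theorem}

\begin{proof}
Elements of $\Til_x(1)$ are bounded by $1$. By \eqref{eq:cellcoercive}, sublevel sets of $I_\Theta$ are relatively weakly compact in $L^1$. They are convex, and they are closed by Fatou's lemma and \eqref{eq:trunc}. So a minimizer exists. By strict convexity it is unique, and every minimizing sequence converges weakly to it.

For $t>0$ let $P_t$ attain $e_x^{t\psi}$ up to $t^2$. Then
\[
 \int\psi(x,Az)P_t\bd z-t\le\frac{e_x^{t\psi}-e_x(\Theta,1)}t\le\int\psi(x,Az)P_x\bd z .
\]
As $t\to0$ the densities $P_t$ are minimizing for $I_\Theta$, so the quotient converges to the right-hand side. Apply Proposition~\ref{prop:lower} to $t\psi$, subtract \eqref{eq:goal}, divide by $t$ and use dominated convergence. This bounds the lower limit of $\int\psi_k\bd\pi_k$ as claimed. Replacing $\psi$ by $-\psi$ bounds the upper limit.
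\end{proof}

A discrete plan is usually turned into a map by taking barycenters. For a solution $\pi$ of \eqref{PD} and $x$ in a cell $Q$ let
\[
 T_{\gamma,h}(x):=\frac1{\mu_1(Q)}\int_{Q\times\Omega_2}[y]\bd\pi,\qquad
 u_{\gamma,h}(x):=\frac{T_{\gamma,h}(x)-T([x])}h .
\]

\begin{theorem}[Accuracy below the mesh width]\label{thm:maps}
\begin{enumerate}[i)]
\item Let $\Phi(t)=t\log t$ and $\gamma=(Nh)^2$, or let $\Phi(t)=t^2/2$ and $\gamma=(Nh)^{n+2}$. Then for every $\eps>0$,
\[
 \lim_{N\to\infty}\limsup_{h\to0}\mu_1\{|u_{\gamma,h}|>\eps\}=0 .
\]
In particular, $u_{\gamma,h}\to0$ in measure for a suitable choice of $\gamma=\gamma(h)$.
\item Let $\gamma=0$ and $|\Omega_2|<nr^n|\Omega_1|$. If the solutions are vertices of the feasible polytope, then $u_{0,h}$ does not tend to zero in measure along any sequence $h\to0$.
\end{enumerate}
\end{theorem}

The volume condition holds, for example, if $n\ge2$ and both grids have asymptotically the same number of cells.

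\begin{proof}
In both parts take $\ell=h$. Then $\Theta$ does not depend on $h$.

We first blow up a single row. Let $g_h(x)$ be the contribution of the row of $x$ to $J^L(\pi)$, divided by the mass of the row. Let $x$ be regular, and suppose that $g_h(x)$ is bounded along a sequence. By \eqref{eq:growth}, the law of $z=[\eta]-[\xi]$ in this row has bounded second moment. Along a subsequence it converges, together with its mean, to a law with weights $|D_2|P_j$ at points $a+j$, $j\in\Lambda_2$. If $\bar z$ is the mean of the limit, then $u_{\gamma,h}(x)\to A\bar z$. By \eqref{eq:omega}, \eqref{eq:average} and Fatou's lemma,
\begin{equation}\label{eq:row}
 \liminf g_h(x)\ge L+\kappa+|D_2|\sum_{j\in\Lambda_2}\big(q(a+j)P_j+s^{-1}\Theta(sP_j)\big).
\end{equation}

i) Let $\underline e_x(\Theta,1)$ be the infimum of the last term in \eqref{eq:row} over all shifts $a$ and all such laws. Define $\underline e_x(\Theta,\tau)$ in the same way with $\tau\Lambda_2$ and $\tau D_2$. Replacing $a$ by $a-\bar z$ lowers that term by $q(\bar z)$. Hence
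\[
 \liminf_{h\to0}\big(g_h(x)-\min(1,q(A^{-1}u_{\gamma,h}(x)))\big)\ge L+\kappa+\underline e_x(\Theta,1).
\]
Integrate, use Fatou's lemma, Lemma~\ref{lem:coercive} and \eqref{eq:goal}, and let $L\to\infty$. Up to a linear function, $\Theta(t)=N^{2-n}\Phi(N^nt)$. With $\tau=1/N$, rescaling therefore gives
\begin{equation}\label{eq:gap}
 \limsup_{h\to0}\int\min(1,q(A^{-1}u_{\gamma,h}))\bd\mu_1\le\int\frac{e_x(\Phi,\tau)-\underline e_x(\Phi,\tau)}{\tau^2}\bd\mu_1 .
\end{equation}
Convolution with $\U_\tau$ shows $e_x(\Phi,\tau)\le e_x(\Phi,0)+\tau^2\kappa$. Extending $(P_j)$ to a step function shows $\underline e_x(\Phi,\tau)\ge e_x(\Phi,0)-\tau^2\kappa$. So the integrand on the right of \eqref{eq:gap} is at most $2\kappa$. By the reverse Fatou lemma, it suffices to improve both errors to $o(\tau^2)$ for fixed $x$.

Let $G(z)=\sup_{t\ge0}\big((\beta-q(z))t-s^{-1}\Phi(st)\big)$, and choose $\beta$ so that the maximizer $P_0(z)$ has integral one. Then $e_x(\Phi,0)=I_\Phi(P_0)=\beta-\int G$, and
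\[
 \underline e_x(\Phi,\tau)\ge\beta-\sup_a|\tau D_2|\sum_{j\in\tau\Lambda_2}G(a+j).
\]
The function $G$ is either a Gaussian or $(\beta-q)_+^2/(2s)$. It is $C^{1,1}$, and $D^2G$ is almost everywhere continuous and decays rapidly. By Taylor expansion on each cell, the Riemann sum equals
\[
 \int G-\frac{\tau^2}2\int\Ex\langle D^2G(z)U_2,U_2\rangle\bd z+o(\tau^2)=\int G+o(\tau^2),
\]
uniformly in $a$. This is the required bound for $\underline e_x$.

For $e_x$ we test with $P_0*\U_\tau$. Let $U=U_1+U_2$, let $\Sigma$ be its covariance matrix, and let $U'$ be an independent copy. For the entropy, $P_0$ is proportional to $e^{-q}$. The increase of $I_\Phi$ is the relative entropy of $P_0*\U_\tau$ with respect to $P_0$, which is at most
\[
 \int\frac{(P_0*\U_\tau)^2}{P_0}\bd z-1=\Ex\,e^{\tau^2\langle HU,U'\rangle}-1=O(\tau^4).
\]
For the quadratic penalty, $P_0=(\beta-q)_+/s$ lies in $H^1(\R^n)$. By Plancherel's theorem the increase is
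\[
 \tau^2\kappa-\frac{s\tau^2}2\int\langle\Sigma\nabla P_0,\nabla P_0\rangle\bd z+o(\tau^2).
\]
Since $s\nabla P_0=-Hz$ where $P_0>0$, integration by parts gives $s\int\langle\Sigma\nabla P_0,\nabla P_0\rangle=\tr(\Sigma H)=2\kappa$. So the increase is again $o(\tau^2)$. Thus \eqref{eq:gap} tends to zero as $N\to\infty$. This proves i), because $q$ is positive definite at almost every point. The choice of $\gamma(h)$ follows by a diagonal argument.

ii) Here $\Theta=0$ and we may take $L=0$. Suppose that $u_{0,h}\to0$ almost everywhere along a sequence. Let $N_i$ be the number of cells of $\Omega_i$. A vertex has fewer than $N_1+N_2$ positive entries, and every row has at least one. So the fraction of rows with at most $n$ positive entries is at least $1-N_2/(nN_1)$, which has a positive limit. Let $X_h$ be the set of regular points $x$ in such rows for which $g_h(x)\le M$ and $|Az|^2\le Mq(z)$ for all $z$. Since $\int g_h\bd\mu_1$ is bounded, $\liminf\mu_1(X_h)>0$ for large $M$.

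Let $Y\subset\R^n/r\Z^n$ be the set of means of probability laws on $r\Z^n$ with at most $n$ atoms and variance at most $M^2$. The variance bound makes $Y$ compact. It is a null set, since it is covered by the images of countably many hyperplanes. Let $o_h$ be a center of the second grid and put $\vartheta_h(x)=(T([x])-o_h)/h$ modulo $r\Z^n$. The blow-up of rows and \eqref{eq:row} show that
\[
 \one_{X_h}\operatorname{dist}(\vartheta_h,Y)\to0\quad\text{almost everywhere.}
\]

On the other hand, $(\vartheta_h)_\#\mu_1$ tends to the uniform distribution. To see this, fix $j\in\Z^n\setminus\{0\}$. On the $R$-block of a non-resonant point, $\vartheta_h$ equals $A[\xi]+o(1)$ up to an additive constant. Since $A^\top j/r\notin\Z^n$, the block average of $e^{2\pi\mathrm ij\cdot\vartheta_h/r}$ tends to zero as first $h\to0$ and then $R\to\infty$. By dominated convergence, so does its $\mu_1$-integral. Hence every closed neighborhood of $Y$ has normalized measure at least $\liminf\mu_1(X_h)$. This is impossible for a compact null set.
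\end{proof}

\section{Conclusion}

A single convex problem in $n$ variables describes the joint error of discretization and regularization. The penalty enters its energy, and the two grids enter as tiling constraints. These constraints disappear when the regularization acts on a scale much larger than the mesh. Otherwise they make the error depend on arithmetic properties of the Jacobian of the optimal map.

Three questions remain open. We give no formula when the resonant points have positive measure and $h$ is comparable to $\ell$. We do not treat maps with jumps, which can occur on non-convex domains. Finally, the proof relies on compactness and gives no rate for the remainder $o(\ell^2)$.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

The functions $\Theta_k(t)/t$ are non-decreasing and at least $-Kt^{\sigma-1}$. By Helly's theorem, a subsequence converges pointwise with values in $(-\infty,\infty]$. The resulting limit $\Theta$ is convex and finite on $[0,1/K]$. If $t_*<\infty$, redefine $\Theta(t_*)$ as the limit from the left. Then $\Theta\in\Y_K$. By convexity the convergence is locally uniform on $(0,t_*)$. The bounds $-Kt^\sigma\le\Theta_k(t)\le K^2t$ on $[0,1/K]$ extend this up to $0$.

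Let $t_k\to t>0$. For $0<t'<t$ with $t'\ne t_*$, monotonicity gives $\liminf\Theta_k(t_k)\ge t\,\Theta(t')/t'$. Now let $t'\uparrow t$. For $t=0$ use the lower bound $-Kt_k^\sigma$. \qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

The potentials are locally semiconcave. By Alexandrov's theorem \cite[Theorem~14.25]{Villani}, at almost every point they have a second-order expansion and their superdifferentials have a first-order expansion. Since $T_\#\mu_1=\mu_2$, for almost every $x$ both $x$ and $y=T(x)$ are such points, and are interior points and Lebesgue points.

For every $x'$, the vector $\nabla_xc(x',T(x'))$ is a supergradient of $\alpha_1$ at $x'$. Injectivity of $\nabla_xc(x,\cdot)$ shows that $y$ is the only zero of $E(x,\cdot)$ in $\Omega_2$. Hence $T$ is continuous at $x$. Invertibility of $D^2_{xy}c$ then shows that $T$ is differentiable at $x$.

The Hessian of $E$ at $(x,y)$ is positive semidefinite. Since $E(x',T(x'))=0$ for all $x'$, the graph of $A$ lies in its kernel:
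\[
 D^2_{xx}E+D^2_{xy}c\,A=0,\qquad D^2_{yx}c+D^2_{yy}E\,A=0 .
\]
Thus $A$ is invertible, $H=D^2_{xx}E$ is positive definite, and \eqref{eq:taylor} holds. The Jacobian equation holds almost everywhere because $T$ is almost everywhere injective and differentiable \cite[Theorem~11.1]{Villani}.

Near $(x,y)$, inequality \eqref{eq:growth} follows from \eqref{eq:taylor} and $|\eta-\xi|^2\ge|\eta|^2/2-|\xi|^2$. If $y'$ stays away from $y$ and $x'$ is close enough to $x$, then $E$ is bounded below by a positive constant. If $x'$ stays away from $x$, the right-hand side of \eqref{eq:growth} is negative for small $a$. \qed

\section{Proof of Lemma~\ref{lem:coercive}}\label{app:coercive}

We first show that $\lambda\{E\le t\}\le Ct^{n/2}$, using Minty's argument as in \cite{MPW,CPT}. Cover $\Omega$ by finitely many products of small convex subsets of $\Omega_1$ and $\Omega_2$, on each of which $\|D^2_{xy}c\,B^{-1}-\mathrm{Id}\|\le1/2$ for a constant invertible matrix $B$. Let $(x,y)$ and $(x',y')$ lie in one such product, with $By-x=By'-x'$. Since $E(x,y')$ and $E(x',y)$ are non-negative,
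\[
 E(x,y)+E(x',y')\ge c(x,y)+c(x',y')-c(x,y')-c(x',y)\ge\tfrac12|x-x'|^2 .
\]
So on each slice $By-x=\text{const}$, the points $x$ with $E\le t$ form a set of diameter at most $2\sqrt t$. Fubini's theorem gives the volume bound.

It follows that $\ell^{-n}\int(1+E/\ell^2)^{-\beta}\bd\lambda\le C_\beta$ for $\beta>n/2$. Now \eqref{eq:young} with $a=\eps(1+E/\ell^2)$ gives
\[
 \ell^{-n}\int(\ell^np)^\rho\bd\lambda\le\eps\ell^{-2}\int Ep\bd\lambda+C_\eps,\qquad\rho\in\{\sigma,\sigma'\},
\]
for every probability density $p$. With $\rho=\sigma$ and $\eps=1/(2K)$, this shows that $\ell^{-2}\int E\bd\pi_k$ is bounded. The case $\rho=\sigma'$ and \eqref{eq:trunc} then prove the lemma. \qed

\section{Proof of Lemma~\ref{lem:crude}}\label{app:crude}

By \eqref{eq:subadd} it suffices to treat a $1$-block $S$. Use the product of the two prescribed marginals, divided by $\mu_1(S)$. Its density satisfies $p\le C(a_0\ell)^{-n}$, where $C$ depends only on the density bounds. Choose $a_0$ so that $\ell^np\le1/K$. Then the penalty in $J_k$ is at most $K^2\mu_1(S)$.

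After normalization, this plan is the law of the following pair $(X,Y)$. Draw $x$ from $\mu_1$ conditioned on $S$, and put $y=T(x)$. Draw $X$ independently from $\mu_1^h$ conditioned on $S$. Draw $Y$ from $\lambda_2$ conditioned on the cell $Q(y)$ of $y$, with $Y=y$ if $h=0$. Almost surely, $E$ and its gradient vanish at $(x,y)$. Let $F_i=|D^2\alpha_i|$ on $\Omega_i$, extended by zero. Taylor's formula holds for $W^{2,1}$-functions on almost every segment, so
\[
 \ell^{-2}E(X,Y)\le C\Big(1+\int_0^1F_1(x+t(X-x))\bd t+\int_0^1F_2(y+t(Y-y))\bd t\Big).
\]
Hence the claimed inequality holds with $G_k=C\big(1+\mathcal A_1F_1+(\mathcal A_2F_2)\circ T\big)$, where
\begin{align*}
 \mathcal A_1F(x)&=\ell^{-n}\int_{|v|\le C\ell}\int_0^1F(x+tv)\bd t\bd v,\\
 \mathcal A_2F(y)&=\frac1{|Q(y)|}\int_{Q(y)}\int_0^1F(y+t(y'-y))\bd t\bd y',
\end{align*}
and $\mathcal A_2F=F$ if $h=0$.

Both operators are bounded on $L^\infty$ and on $L^1$, uniformly in $k$. For the $L^1$-bound on $\mathcal A_2$, note that cells are convex. Integrating first in $y'$ for $t\ge1/2$ and first in $y$ for $t<1/2$ gives $\int_Q\mathcal A_2F\le2^n\int_QF$ for $F\ge0$. Each $F_i$ is the sum of a bounded function and a function of arbitrarily small $L^1$-norm. So the sequences $\mathcal A_iF_i$ are uniformly integrable, and since $T_\#\mu_1=\mu_2$, so is $(G_k)$. \qed

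\end{document}
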